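# Stable Observability via Koopman Analysis: The Exact Cost of Repeated Eigenvalues at Nonresonant Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many smooth measurements are needed to recover the state of a nonlinear system with a prescribed Hölder exponent. A system is called observable with order $\nu$ if an output error $\varepsilon$ leaves a state uncertainty $O(\varepsilon^{1/\nu})$. We consider a smooth vector field and a compact set of initial states in which all equilibria are interior and nonresonant. Repeated eigenvalues and Jordan blocks are allowed.

We show that the best order attainable with $q$ smooth measurements is exactly $2k-1$. Here $k$ is the least positive integer such that every real principal Koopman eigenvalue has geometric multiplicity at most $qk$, and every nonreal one has geometric multiplicity at most $qk(k+1)/2$. A polynomial measurement attains this order, and almost every measurement attains order $2k$. For almost every measurement, the best order is decided by an injectivity test on the eigenspaces. The rule that the number of measurements must reach the largest multiplicity is the case $\nu=1$, and it fails for observability itself.

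When the equilibria are only assumed nondegenerate, almost every measurement attains order $2\lceil 2n/q\rceil-1$ in dimension $n$. The results are then applied to typical dynamics with a finite symmetry group.

**Keywords:** Nonlinear observability; Koopman operator; Symmetry; Hölder stability

## 1. Introduction

The state of a dynamic system is seldom measured in full. A few scalar signals are recorded over time, and the dynamics is relied upon to reveal the rest. One then asks how many signals are needed, and how accurately they determine the state in the presence of noise.

For linear systems with linear outputs, the Popov–Belevitch–Hautus (PBH) test answers both questions. The required number of outputs is the largest geometric multiplicity of an eigenvalue, and observability implies that the reconstruction is Lipschitz. For nonlinear systems, a rank condition on Lie derivatives is locally sufficient [9], and a generic system is observable from one generic output [1, 16]. For a fixed vector field, the standard embedding theorem assumes distinct eigenvalues at the equilibria [15]. See also [14] for conditions under which an observation map is generically an injective immersion.

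Symmetry can force eigenvalues to repeat. Its effect on linearized dynamics was analyzed by representation theory in [7], and its effect on nonlinear networks was studied in [18]. Mesbahi, Bu and Mesbahi [12] approached the problem by lifting the dynamics to a linear system with Koopman eigenfunctions. Their Theorem 1 states that observability is equivalent to a rank condition at every Koopman eigenvalue. Their Corollary 1 concludes that a system with fewer measurements than the largest multiplicity is unobservable.

The necessity of that condition does not pass from the lifted system to the original one, because most lifted initial conditions do not correspond to states. For $\dot x=x$ in the plane, the output $y=x_1+x_2^3$ evolves as $e^tx_1+e^{3t}x_2^3$ and determines both coordinates. Example 1 below gives a counterexample that meets the spanning hypotheses of [12]. What the repeated eigenvalue costs is accuracy, since $x_2$ is recovered through a cube root.

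Several ingredients of this picture are known. Tang [17] distinguishes observability of a Koopman lift from the separation of states. Polynomial outputs for linear dynamics were studied in [5], and observers for singular observability maps in [10]. Baranowski [3] obtained an exact cube-root reconstruction law for a given sampled output map of corank one. To our knowledge, the best exponent over all measurements, as a function of their number and of the spectrum, has not been determined.

In this paper we determine it when the equilibria are nonresonant and interior to a compact set of initial states. Let $r_\lambda$ be the geometric multiplicity of an eigenvalue $\lambda$ at an equilibrium. We prove that the least number of smooth measurements giving reconstruction error $O(\varepsilon^{1/\nu})$ is

$$
\max\Big\{1,\ \max_{\lambda\ \mathrm{real}}\Big\lceil \frac{r_\lambda}{j}\Big\rceil,\ \max_{\lambda\ \mathrm{nonreal}}\Big\lceil \frac{2r_\lambda}{j(j+1)}\Big\rceil\Big\},
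\qquad j=\Big\lfloor\frac{\nu+1}{2}\Big\rfloor . \tag{1}
$$

For $\nu=1$, this is the multiplicity rule of [7, 12], applied to the principal eigenvalues. For large $\nu$, it shows that oscillatory modes need far fewer measurements than nonoscillatory ones.

We also replace the rank condition with a family of polynomial injectivity tests. These are necessary for every measurement and sufficient for almost every measurement. The conclusions are global on the compact set and hold on arbitrarily short time windows. Neither the state nor the output needs to lie in a span of Koopman eigenfunctions, so limit cycles and chaotic sets are allowed. Nonresonance holds for almost every vector field with a given finite linear symmetry group.

The paper proceeds as follows. §2 introduces the order of observability and the Koopman expansion at an equilibrium. In §3 we prove a stability estimate that requires only nondegenerate equilibria. §4 contains the spectral test, the main theorem and its consequences for symmetric dynamics. Examples are given in §5, and §6 concludes.

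## 2. Preliminaries

Smooth means $C^\infty$. The Euclidean norm is $|\cdot|$ and the derivative is $\mathrm D$. The letters $c,C$, when used in inequalities, denote positive constants that do not depend on the states being compared. We use three standard facts.

**(F1)** (Borsuk–Ulam [11].) A continuous odd map from the unit sphere of a finite-dimensional real vector space to a real vector space of smaller dimension has a zero.

**(F2)** (Parametric transversality [8].) Let $X$ be a manifold and $\Pi$ a finite-dimensional vector space. Let $F:X\times\Pi\to\mathbb R^j$ be smooth, with $F(x,\cdot)$ affine and onto for every $x$. Then $0$ is a regular value of $F(\cdot,p)$ for almost every $p$. In particular, if $j>\dim X$, then $F(\cdot,p)$ has no zero for almost every $p$.

**(F3)** ([4, §§2.2, 2.8].) A projection of a semialgebraic set is semialgebraic and has no larger dimension. A nonempty semialgebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$.

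### 2.1 Observability and Its Order

Consider the system

$$
\dot x=f(x),\qquad y=h(x), \tag{2}
$$

where $f:\mathbb R^n\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R^q$ are smooth and $q\ge1$. Let $\Phi_t$ be the flow. Fix $T>0$, and let $\Omega$ be the open set of states whose solutions exist on $[0,T]$. Fix a compact set $K\subset\Omega$ of initial states, and put

$$
\Delta_h(x,x')=\max_{0\le t\le T}|h(\Phi_tx)-h(\Phi_tx')|.
$$

**Definition 1.** The system (2) is *observable* if $\Delta_h(x,x')>0$ for all distinct $x,x'\in K$. It is *observable with order* $\nu\ge1$ if

$$
|x-x'|^\nu\le C\,\Delta_h(x,x')\qquad\text{for all }x,x'\in K. \tag{3}
$$

In this case we also say that $h$ attains order $\nu$.

A measurement that attains order $\nu$ attains every larger order. Two states can produce the same record under noise bounded by $\varepsilon$ exactly when $\Delta_h(x,x')\le2\varepsilon$. Thus (3) holds if and only if some estimator has worst-case error $O(\varepsilon^{1/\nu})$. A local version of this notion is used in [3].

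A property holds for *almost every* $h$ if, for all sufficiently large $M$ and every smooth $h_0$, it holds for $h_0+p$ for Lebesgue almost every polynomial map $p$ of degree at most $M$. This is the notion of prevalence used in [15].

Let $\mathcal E$ be the set of equilibria in $K$. The weaker of our two hypotheses is the following. It implies that $\mathcal E$ is finite.

**(A1)** $\mathrm Df(e)$ is invertible for every $e\in\mathcal E$.

### 2.2 Koopman Expansion at an Equilibrium

The Koopman operator sends a function $g$ to $g\circ\Phi_t$. Let $e$ be an equilibrium and $A=\mathrm Df(e)$. The *distinct* eigenvalues $\lambda_1,\dots,\lambda_s$ of $A$ are the principal Koopman eigenvalues at $e$. Products of Koopman eigenfunctions lead to their nonnegative integer combinations [13]. Throughout, $L=6n$.

**Definition 2.** The equilibrium $e$ is *nonresonant* if the numbers $\mu=\sum_i\kappa_i\lambda_i$ are pairwise distinct as $\kappa$ ranges over the nonnegative integer vectors with $\sum_i\kappa_i\le L$.

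This does not restrict multiplicities or Jordan blocks. Our second hypothesis, which implies (A1), is:

**(A2)** Every $e\in\mathcal E$ is nonresonant and lies in the interior of $K$.

At a nonresonant equilibrium there is no relation $\lambda_j=\sum_i\kappa_i\lambda_i$ with $2\le\sum_i\kappa_i\le L$. Poincaré's normal form theorem [2, Ch. 5] therefore gives smooth local coordinates $z=\psi(x)$, with $\psi(e)=0$ and $\mathrm D\psi(e)=I$, in which $\dot z=Az+O(|z|^{L+1})$.

Let $V_{\lambda_i}\subset\mathbb C^n$ be the generalized eigenspaces of $A$. Split the degree-$L$ Taylor polynomial of $h\circ\psi^{-1}$ as $\sum_\mu h_\mu$. For $\mu=\sum_i\kappa_i\lambda_i$, the term $h_\mu$ is the part that is homogeneous of degree $\kappa_i$ in the $V_{\lambda_i}$-component of $z$, for each $i$. If $N$ is the nilpotent part of $A$, then

$$
h_\mu(e^{tA}z)=e^{\mu t}h_\mu(e^{tN}z). \tag{4}
$$

So $h_\mu$ is a generalized Koopman eigenfunction of the linear flow.

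The function $h(\Phi_t\psi^{-1}z)-\sum_\mu h_\mu(e^{tA}z)$ has $z$-derivative $O(|z|^L)$, uniformly for $t\in[0,T]$. Write $z=\psi(x)$, $z'=\psi(x')$ and $\rho=\max(|z|,|z'|)$. Then

$$
h(\Phi_tx)-h(\Phi_tx')=\sum_\mu\big[h_\mu(e^{tA}z)-h_\mu(e^{tA}z')\big]+O(\rho^L|z-z'|). \tag{5}
$$

### 2.3 Koopman Eigenspaces and Polynomial Observability Maps

From now on, $\lambda$ denotes an eigenvalue of $A$ with $\operatorname{Im}\lambda\ge0$, and its dependence on $e$ is suppressed. Put $\mathbb F=\mathbb R$ if $\lambda$ is real and $\mathbb F=\mathbb C$ otherwise.

Let $W_\lambda=\mathbb R^n\cap(V_\lambda+V_{\bar\lambda})$. Then $\mathbb R^n=\bigoplus_\lambda W_\lambda$, and we write $z_\lambda$ for the components of $z$. For nonreal $\lambda$, projection identifies $W_\lambda$ with $V_\lambda$. In both cases $W_\lambda$ is thus a vector space over $\mathbb F$ on which $A=\lambda+N$. The eigenspace $E_\lambda=W_\lambda\cap\ker N$ has dimension $r_\lambda$ over $\mathbb F$.

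A *bidegree* for $\lambda$ is a pair of integers $(a,b)$ with $a\ge1$ and $a\ge b\ge0$. If $\lambda$ is real, we also require $b=0$. For $a+b\le L$, put $h_{a,b}=h_{a\lambda+b\bar\lambda}$. This term depends only on $z_\lambda$, and

$$
h_{a,b}(\omega z)=\omega^a\bar \omega^{\,b}h_{a,b}(z),\qquad \omega\in\mathbb F,\ z\in W_\lambda. \tag{6}
$$

It takes values in $\mathbb F^q$ if $a>b$ and in $\mathbb R^q$ if $a=b$. Apart from the constant term, the only $h_\mu$ that can be nonzero on $W_\lambda$ are the $h_{a,b}$ and their conjugates.

Define the *observability map of degree $m$* by

$$
\mathcal O_\lambda^m=(h_{a,b})_{a+b\le m}.
$$

Injectivity of $\mathcal O^1_\lambda$ on $E_\lambda$ is the PBH rank condition for $(A,\mathrm Dh(e))$ at $\lambda$.

Finally, let $I_\lambda(k)$ be the set of bidegrees for which $a+b$ is odd and at most $2k-1$. All of these have $a>b$. Their number is

$$
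\iota_\lambda(k)=\begin{cases}k,&\lambda\text{ real},\\ k(k+1)/2,&\lambda\text{ nonreal}.\end{cases}
$$

## 3. Observability Estimates

In this section we show that almost every measurement attains a finite order, whatever the multiplicities and resonances. The estimate will later allow us to discard the remainder in (5). We begin with an interpolation argument of the kind used in [1, 15]. It applies to any smooth vector field.

**Lemma 1.** *Suppose that $x\in\Omega$ is not an equilibrium, that $w$ is a smooth function with no zero on the trajectory of $x$, and that $J\ge1$. For each $x'\in\Omega\setminus\{x\}$ there are rational times $t_1,\dots,t_J\in[0,T]$ such that*

$$
p\mapsto\big((wp)(\Phi_{t_i}x)-(wp)(\Phi_{t_i}x')\big)_{i\le J}
$$

*maps the scalar polynomials of degree at most $2J-1$ onto $\mathbb R^J$. For each $v\ne0$ there are also rational times for which $p\mapsto\big(\mathrm D((wp)\circ\Phi_{t_i})(x)v\big)_{i\le J}$ has this property.*

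**Proof.** Write $\xi_i=\Phi_{t_i}x$ and $\xi_i'=\Phi_{t_i}x'$, so that $\xi_i\ne\xi_i'$. The trajectory of $x$ is continuous and nonconstant, so it takes infinitely many values at rational times. We can therefore choose the times successively so that $\xi_i$ differs from $\xi_j$ and $\xi_j'$ for all $j<i$.

Let $p_i$ be a product of $2i-1$ affine functions that vanishes at $\xi_1,\dots,\xi_{i-1},\xi'_1,\dots,\xi'_i$ but not at $\xi_i$. The images of $p_1,\dots,p_J$ form a triangular matrix with nonzero diagonal.

For the second assertion, choose the $\xi_i$ distinct and put $v_i=\mathrm D\Phi_{t_i}(x)v\neq0$. The polynomials $p_i(\xi)=\langle\xi-\xi_i,v_i\rangle\prod_{j<i}|\xi-\xi_j|^2$ again give such a matrix. ∎

This argument degenerates as the states approach an equilibrium. The next lemma measures the rate.

**Lemma 2.** *Suppose that $f(0)=0$ and that $A=\mathrm Df(0)$ is invertible. Fix an integer $\ell\ge0$, and put*

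$$
J=\lceil 2n/q\rceil,\qquad d=2\ell+2J-1.
$$

*Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^q$ whose monomials have degrees between $2\ell$ and $d$. For each polynomial map $p_0$ of degree less than $2\ell$, there is a null set $Z\subset\mathcal P$ with the following property. If the degree-$d$ Taylor polynomial of $h$ at $0$ is $p_0+p$ with $p\in\mathcal P\setminus Z$, then for $x,x'$ near $0$,*

$$
\Delta_h(x,x')\ge c\,\max(|x|,|x'|)^{d-1}|x-x'|. \tag{7}
$$

**Proof.** We first define $Z$. For a polynomial map $g$, let $g^t$ be the degree-$d$ Taylor polynomial of $g\circ\Phi_t$ at $0$. Put

$$
\Sigma=\{(\xi,v,s):|\xi|=|v|=1,\ 0\le s\le2\}.
$$

This is a compact semialgebraic set of dimension $2n-1$. For a tuple $\tau=(t_1,\dots,t_J)$ of rational times in $[0,T]$ and for $\sigma=(\xi,v,s)\in\Sigma$, define

$$
G_\tau(\epsilon,\sigma)g=\Big(\int_0^1\mathrm Dg^{t_i}(\epsilon\xi+\theta\epsilon sv)\,v\,d\theta\Big)_{i\le J}\in\mathbb R^{qJ}.
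$$

This expression is linear in $g$ and polynomial in $(\epsilon,\sigma)$.

Consider the triples $(\epsilon,\sigma,p)\in(0,\infty)\times\Sigma\times\mathcal P$ for which $G_\tau(\epsilon,\sigma)$ maps $\mathcal P$ onto $\mathbb R^{qJ}$ and $G_\tau(\epsilon,\sigma)(p_0+p)=0$. They form a semialgebraic set of dimension at most

$$
2n+\dim\mathcal P-qJ\le\dim\mathcal P.
$$

Let $S_\tau$ be its projection to the variables $(\epsilon,p)$, and let $Z_\tau=\{p:(0,p)\in\overline{S_\tau}\}$. Since $\{0\}\times Z_\tau\subset\overline{S_\tau}\setminus S_\tau$, fact (F3) gives $\dim Z_\tau<\dim\mathcal P$. The countable union $Z=\bigcup_\tau Z_\tau$ is therefore null.

Suppose now that (7) fails for a map $h$ with Taylor polynomial $p_0+p$. We show that $p\in Z$. There are $x_j\ne x_j'$ with $|x_j'|\le|x_j|=\epsilon_j\to0$ and

$$
\Delta_h(x_j,x_j')=o(\epsilon_j^{d-1}|x_j-x_j'|).
$$

Write $x_j=\epsilon_j\xi_j$ and $x'_j=x_j+\epsilon_js_jv_j$, with $\sigma_j=(\xi_j,v_j,s_j)\in\Sigma$. After passing to a subsequence, $\sigma_j\to(\xi,v,s)$.

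The entries of $G_\tau(\epsilon_j,\sigma_j)g$ are the difference quotients of $g^{t_i}$ between $x_j$ and $x_j'$. The derivative of $h\circ\Phi_t-(p_0+p)^t$ is $O(|x|^d)$. Hence, for every $\tau$,

$$
G_\tau(\epsilon_j,\sigma_j)(p_0+p)=o(\epsilon_j^{d-1}). \tag{8}
$$

For $g\in\mathcal P$, put $(R_\epsilon g)(x)=\epsilon^dg(x/\epsilon)$. The operators $R_\epsilon$ preserve $\mathcal P$ and are uniformly bounded for $0<\epsilon\le1$. The polynomial $\epsilon^{-d}(R_\epsilon g)^t(\epsilon x)$ is the degree-$d$ Taylor polynomial of $g(\epsilon^{-1}\Phi_t(\epsilon x))$, so it tends to $g(e^{tA}x)$ as $\epsilon\to0$. Consequently, the linear maps

$$
B_j=\epsilon_j^{1-d}\,G_\tau(\epsilon_j,\sigma_j)R_{\epsilon_j}:\mathcal P\to\mathbb R^{qJ}
$$

converge to the map

$$
Bg=\Big(\int_0^1\mathrm Dg\big(e^{t_iA}(\xi+\theta sv)\big)e^{t_iA}v\,d\theta\Big)_{i\le J}.
$$

Since $A\xi\ne0$, Lemma 1 applies to the linear flow with $w(x)=|x|^{2\ell}$, in each output coordinate. We use its first assertion if $s>0$ and its second if $s=0$. The products $wp$ appearing there have monomials of degrees between $2\ell$ and $d$. Thus $B$ is onto for some $\tau$.

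For this $\tau$ and large $j$, the maps $B_j$ have uniformly bounded right inverses. By (8), there are $g_j\to0$ in $\mathcal P$ with

$$
G_\tau(\epsilon_j,\sigma_j)(p_0+p+R_{\epsilon_j}g_j)=0.
$$

The points $(\epsilon_j,p+R_{\epsilon_j}g_j)$ lie in $S_\tau$ and tend to $(0,p)$. Hence $p\in Z$. ∎

We say that $h$ is *$d$-regular* if it has the following three properties.

- **(R1)** The system (2) is observable.
- **(R2)** For each $x\in K\setminus\mathcal E$ and $v\ne0$, there is $t\in[0,T]$ with $\mathrm D(h\circ\Phi_t)(x)v\ne0$.
- **(R3)** Inequality (7), centered at $e$, holds near each $e\in\mathcal E$.

**Lemma 3.** *Assume (A1).*

*(a) Let $\ell$ and $d$ be as in Lemma 2, and let $M$ be sufficiently large. Let $\Pi$ be the space of polynomial maps of degree at most $M$ whose derivatives of order less than $2\ell$ vanish on $\mathcal E$. Let $h_0$ be smooth and, if $\ell\ge1$, injective on $\mathcal E$. Then $h_0+p$ is $d$-regular for almost every $p\in\Pi$.*

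*(b) If $h$ satisfies (R1) and (R2), and the inequality in (3) holds near each $e\in\mathcal E$, then $h$ attains order $\nu$.*

**Proof.** (a) For large $M$, the elements of $\Pi$ realize arbitrary Taylor terms of degrees $2\ell,\dots,d$ at each $e$. Lemma 2 therefore gives (R3) for almost every $p$.

Put $w(x)=\prod_{e\in\mathcal E}|x-e|^{2\ell}$. For large $M$, the space $\Pi$ contains $wp$ for every polynomial map $p$ of degree at most $4n+1$. Given $2n+1$ rational times, consider the open set of pairs in $\Omega\times\Omega$ for which the output differences at those times depend surjectively on $p\in\Pi$. Since $q(2n+1)>2n$, fact (F2) shows that almost every $p$ distinguishes all pairs in this set.

By Lemma 1, these countably many open sets cover all pairs of distinct points of $K$ that are not both equilibria. Distinct equilibria are separated by hypothesis if $\ell\ge1$, and by almost every $p$ if $\ell=0$. This proves (R1). The same argument on pairs $(x,v)$, with the second assertion of Lemma 1, proves (R2).

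(b) Otherwise there are $x_j\neq x_j'$ in $K$ with $\Delta_h(x_j,x'_j)/|x_j-x'_j|^\nu\to0$. Pass to a subsequence along which $x_j$, $x_j'$ and the unit vectors $(x_j-x_j')/|x_j-x_j'|$ converge, the last to $v$.

By (R1), $x_j$ and $x'_j$ have the same limit $x$. By the local inequality, $x\notin\mathcal E$. Since $\nu\ge1$, we have $\Delta_h(x_j,x'_j)/|x_j-x'_j|\to0$. Thus $\mathrm D(h\circ\Phi_t)(x)v=0$ for all $t\in[0,T]$, contrary to (R2). ∎

**Theorem 1.** *Assume (A1). For every $q\ge1$, almost every $h:\mathbb R^n\to\mathbb R^q$ attains order $2\lceil 2n/q\rceil-1$.*

**Proof.** Apply Lemma 3(a) with $\ell=0$. Since $|x-x'|\le2\max(|x-e|,|x'-e|)$, property (R3) gives (3) near each equilibrium with $\nu=d$. Lemma 3(b) completes the proof. ∎

Theorem 3 below shows that $\dot x=x$ on the unit ball requires order $2\lceil n/q\rceil-1$. The linear growth in $n/q$ in Theorem 1 is therefore unavoidable.

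**Remark 1.** The proof of (R1) works for any smooth $f$ if one uses the perturbations $|f|^2p$. The least number of measurements needed for observability alone is thus the least $q\geq1$ for which some smooth map into $\mathbb R^q$ is injective on $\mathcal E$. Multiplicities play no role in this count.

## 4. Koopman Multiplicities, Symmetry, and the Number of Measurements

We now determine the order exactly under (A2). The first step is to show that the output controls each term of the Koopman expansion separately.

**Lemma 4.** *Assume (A2), and let $h$ satisfy (R3) with $d\le L$. Near each $e\in\mathcal E$, and for every $\mu$ in (5),*

$$
\max_{0\le t\le T}|h_\mu(e^{tA}z)-h_\mu(e^{tA}z')|\le C\Delta_h(x,x').
$$

**Proof.** The map $\psi$ is bi-Lipschitz near $e$, so (R3) bounds the remainder in (5) by $C\Delta_h(x,x')$. The sum in (5) therefore satisfies a bound of the same form.

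By (4), this sum lies in a fixed finite-dimensional space of functions $\sum_\mu e^{\mu t}P_\mu(t)$, where the $P_\mu$ are polynomials. The exponents $\mu$ are distinct. Projection onto each summand is thus well defined, and it is bounded in the maximum norm on $[0,T]$. ∎

The next lemma shows that, as in the PBH test, it suffices to examine eigenvectors even when there are Jordan blocks.

**Lemma 5.** *Let $\mathcal O=\mathcal O^m_\lambda$. Suppose that its restriction to $E_\lambda$ is injective and is an immersion away from $0$. Then, for $z,z'$ in the unit ball of $W_\lambda$,*

$$
|z-z'|^m\le C\max_{0\le t\le T}|\mathcal O(e^{tA}z)-\mathcal O(e^{tA}z')|.
$$

**Proof.** By (4), we may replace $A$ with $N$. Let $F(z)$ be the polynomial $t\mapsto\mathcal O(e^{tN}z)$, with the maximum norm on $[0,T]$. We show that $F$ is injective on $W_\lambda$ and is an immersion away from $0$.

We use the following observation. If $v\neq0$ and $j$ is the largest integer with $N^jv\ne0$, then $t^{-j}e^{tN}v$ tends to a nonzero element of $E_\lambda$ as $t\to\infty$.

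Suppose that $F(z)=F(z')$ with $z\ne z'$. This polynomial identity holds for all real $t$. Let $j$ be the largest integer with $(N^jz,N^jz')\ne(0,0)$. The points $u_t=t^{-j}e^{tN}z$ and $u'_t=t^{-j}e^{tN}z'$ tend to elements $u,u'$ of $E_\lambda$ that are not both zero. By (6), $\mathcal O(u_t)=\mathcal O(u_t')$. Injectivity on $E_\lambda$ then gives $u=u'\ne0$.

By the observation applied to $z-z'$, the direction of $u_t-u_t'$ tends to a unit vector $\eta\in E_\lambda$. Dividing $\mathcal O(u_t)-\mathcal O(u'_t)=0$ by $|u_t-u_t'|$ and passing to the limit gives $\mathrm D\mathcal O(u)\eta=0$. This contradicts the immersion hypothesis.

Similarly, suppose that $\mathrm DF(z)v=0$ with $z,v\neq0$. Then $\mathrm D\mathcal O(e^{tN}z)e^{tN}v=0$ for all $t$. Rescaling both vectors and letting $t\to\infty$ gives $\mathrm D\mathcal O(u)\eta=0$ for some nonzero $u,\eta\in E_\lambda$, again a contradiction.

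By compactness, $\|F(z)-F(z')\|\ge c|z-z'|$ whenever $\max(|z|,|z'|)=1$. The components of $F$ are homogeneous of degrees between $1$ and $m$. For $0<\rho=\max(|z|,|z'|)\le1$, scaling therefore gives $\|F(z)-F(z')\|\ge c\rho^{m-1}|z-z'|$. Finally, $|z-z'|\le2\rho$. ∎

For typical measurements, the immersion hypothesis follows from injectivity.

**Lemma 6.** *Assume (A2). For almost every $h$, the following statements hold at every $e\in\mathcal E$ and for every $\lambda$.*

*(a) If $m\le L$ and $\mathcal O^m_\lambda$ is injective on $E_\lambda$, then it is an immersion on $E_\lambda\setminus\{0\}$.*

*(b) If $2k\le L$ and $r_\lambda\le q\,\iota_\lambda(k)$, then $\mathcal O^{2k}_\lambda$ is injective on $E_\lambda$.*

**Proof.** Write $E=E_\lambda$. As the polynomial perturbation of $h$ varies, the restrictions $h_{a,b}|_E$ range independently over all polynomial maps satisfying (6), with the target spaces given in §2.3. It suffices to prove the claims for almost every choice of these maps.

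Let $U\subset E\times E$ be the open set of pairs that are linearly independent over $\mathbb F$. For $(u,v)\in U$, both $\mathcal O^m_\lambda(u)-\mathcal O^m_\lambda(v)$ and $\mathrm D\mathcal O^m_\lambda(u)v$ depend surjectively on the coefficients. To see this, take $\mathbb F$-linear forms $\alpha,\beta$ with $\alpha(u)=\beta(v)=1$ and $\alpha(v)=\beta(u)=0$. The function $\alpha^a\bar\alpha^b$ has difference $1$. The function $\beta\alpha^{a-1}\bar\alpha^b$ has derivative $1$ at $u$ along $v$. When $a=b$, we take its real part.

(a) Write $\mathcal O=\mathcal O^m_\lambda$ and define, on $U$,

$$
F_s(u,v)=\int_0^1\mathrm D\mathcal O(u+\theta sv)v\,d\theta.
$$

By (F2), we may assume that $0$ is a regular value of $F_0$. Suppose that $\mathrm D\mathcal O(u)v=0$ for nonzero $u,v\in E$. We show that $\mathcal O$ is not injective on $E$.

If $(u,v)\in U$, the implicit function theorem gives a zero $(u_s,v_s)\in U$ of $F_s$ for small $s\ne0$. Then $\mathcal O(u_s+sv_s)=\mathcal O(u_s)$.

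Otherwise $v=\omega u$ with $\omega\ne0$. Differentiating (6) gives $(a\omega+b\bar\omega)h_{a,b}(u)=0$. The factor is nonzero when $a>b$, so all terms of odd degree vanish at $u$. Hence $\mathcal O(u)=\mathcal O(-u)$.

(b) We use only the bidegrees $(a,b)$ and $(a+1,b)$ with $(a,b)\in I_\lambda(k)$. These are distinct, and the corresponding terms take values in $\mathbb F^q$. Suppose that two distinct points $u,v$ have the same image. By swapping and scaling, we may take $|u|=1$.

The pairs in $U$ with $|u|=1$ form a manifold of dimension $2\dim_{\mathbb R}E-1$. Equality of the images imposes $2q\iota_\lambda(k)\ge2r_\lambda$ independent $\mathbb F$-valued conditions on the coefficients. By (F2), almost every choice admits no such pair.

It remains to consider $v=\omega u$ with $\omega\ne1$. The numbers $\omega^a\bar\omega^b$ and $\omega^{a+1}\bar\omega^b$ cannot both equal $1$. By (6), one of $h_{a,b}(u)$ and $h_{a+1,b}(u)$ vanishes for each $(a,b)\in I_\lambda(k)$. Each of the finitely many ways to make these selections imposes $q\iota_\lambda(k)\ge r_\lambda$ independent $\mathbb F$-valued conditions, and $u$ ranges over a sphere of dimension $\dim_{\mathbb R}E-1$. Fact (F2) excludes these cases as well. ∎

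We can now state the test that replaces the Koopman rank condition.

**Theorem 2.** *Assume (A2), and let $m\in\{1,\dots,2n\}$. Consider the condition*

$$
\mathcal O_\lambda^m\text{ is injective on }E_\lambda\text{ for every }e\in\mathcal E\text{ and every }\lambda. \tag{9}
$$

*(a) For every smooth $h$, if $h$ attains some order $\nu<m+1$, then (9) holds.*

*(b) For almost every $h$, if (9) holds, then $h$ attains order $m$.*

**Proof.** (a) Suppose that $\mathcal O^m_\lambda(u)=\mathcal O^m_\lambda(u')$ for distinct $u,u'\in E_\lambda$. For small $\epsilon>0$, the states $x=\psi^{-1}(\epsilon u)$ and $x'=\psi^{-1}(\epsilon u')$ lie in $K$. Since $Nu=Nu'=0$, equation (4) shows that all terms of degree at most $m$ cancel in (5). Therefore

$$
|x-x'|\ge c\,\epsilon,\qquad \Delta_h(x,x')\le C\epsilon^{m+1}. \tag{10}
$$

This rules out every order below $m+1$.

(b) By Lemma 3(a) with $\ell=0$, almost every $h$ is $d$-regular with $d\le4n-1<L$. By (9) and Lemma 6(a), Lemma 5 applies to each $\lambda$. Together with Lemma 4, it gives $|z_\lambda-z_\lambda'|^m\le C\Delta_h(x,x')$ near each equilibrium. Summing over $\lambda$ and applying Lemma 3(b) proves the claim. ∎

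The following theorem is the main result of the paper.

**Theorem 3.** *Assume (A2), and fix $q\ge1$. Let $k$ be the least positive integer such that, at every $e\in\mathcal E$,*

$$
r_\lambda\le qk\ \text{ for real }\lambda,\qquad r_\lambda\le \frac{qk(k+1)}2\ \text{ for nonreal }\lambda.
$$

*Then:*

*(a) no smooth $h:\mathbb R^n\to\mathbb R^q$ attains an order less than $2k-1$;*

*(b) some polynomial $h:\mathbb R^n\to\mathbb R^q$ attains order $2k-1$;*

*(c) almost every $h:\mathbb R^n\to\mathbb R^q$ attains order $2k$.*

**Proof.** Note that $k\le n$.

(a) We may assume $k\ge2$. By minimality of $k$, some eigenvalue satisfies $r_\lambda>q\,\iota_\lambda(k-1)$. The map

$$
E_\lambda\cong\mathbb F^{r_\lambda}\to\mathbb F^{\,q\iota_\lambda(k-1)},\qquad u\mapsto\big(h_{a,b}(u)\big)_{(a,b)\in I_\lambda(k-1)},
$$

is odd. By (F1), it vanishes at some unit vector $u$. All other components of $\mathcal O^{2k-2}_\lambda$ are even, so $\mathcal O^{2k-2}_\lambda(u)=\mathcal O^{2k-2}_\lambda(-u)$. Theorem 2(a) with $m=2k-2$ gives the claim.

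(b) We first prescribe the Taylor polynomial of the measurement at each $e\in\mathcal E$. For each $\lambda$, choose $\mathbb F$-linear forms $\gamma_1,\dots,\gamma_{r_\lambda}$ on $W_\lambda$ whose restrictions to $E_\lambda$ are independent. Then

$$
z\mapsto\max_i\max_{0\le t\le T}|\gamma_i(e^{tA}z)| \tag{11}
$$

is a norm on $W_\lambda$. Indeed, its null space is $N$-invariant, so if it were nonzero it would contain a nonzero element of $E_\lambda$.

Since $r_\lambda\le q\iota_\lambda(k)$, we can assign distinct triples $(a_i,b_i,s_i)\in I_\lambda(k)\times\{1,\dots,q\}$ to the forms $\gamma_i$. Regard each $\gamma_i$ as a function of $z$ through $z_\lambda$. Let $\mathbf e_1,\dots,\mathbf e_q$ be the standard basis of $\mathbb R^q$, and put

$$
g_e=y_e+\sum_\lambda\sum_{i=1}^{r_\lambda}\operatorname{Re}\Big[(1+\gamma_i)\,\gamma_i^{a_i-1}\bar\gamma_i^{\,b_i}\Big]\mathbf e_{s_i}.
$$

Choose the constants $y_e\in\mathbb R^q$ so that the values $g_e(0)$ are distinct.

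Take a polynomial $h_0$ whose Taylor polynomial of degree $2k-1$ at each $e$ agrees with that of $g_e\circ\psi$. Lemma 3(a) with $\ell=k$ gives a polynomial $h$ with these same Taylor polynomials that is $d$-regular, where

$$
d=2k+2\lceil2n/q\rceil-1\le6n-1<L.
$$

Fix $e$, $\lambda$ and $i$, and write $\phi(\zeta)=\zeta^{a_i-1}\bar\zeta^{\,b_i}$. The triples are distinct, and $(a_i,b_i)$ has odd total degree while $(a_i-1,b_i)$ has even total degree. Hence coordinate $s_i$ of $h_{a_i,b_i}$ is a nonzero multiple of $\gamma_i\phi(\gamma_i)$. Likewise, unless $\phi\equiv1$, coordinate $s_i$ of $h_{a_i-1,b_i}$ is a nonzero multiple of $\phi(\gamma_i)$.

Put $\zeta=\gamma_i(e^{tA}z)$ and $\zeta'=\gamma_i(e^{tA}z')$. Near $e$, Lemma 4 gives

$$
|\zeta\phi(\zeta)-\zeta'\phi(\zeta')|+|\phi(\zeta)-\phi(\zeta')|\le C\Delta_h(x,x')
$$

for all $t\in[0,T]$. For each $t$ we may assume, by symmetry, that $|\zeta'|\le|\zeta|\le1$. Now

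$$
\phi(\zeta)(\zeta-\zeta')=\big[\zeta\phi(\zeta)-\zeta'\phi(\zeta')\big]-\zeta'\big[\phi(\zeta)-\phi(\zeta')\big],
$$

and $|\phi(\zeta)|\ge|\zeta|^{2k-2}\ge(|\zeta-\zeta'|/2)^{2k-2}$. It follows that $|\zeta-\zeta'|^{2k-1}\le C\Delta_h(x,x')$.

Since (11) is a norm, we obtain $|z_\lambda-z'_\lambda|^{2k-1}\le C\Delta_h(x,x')$ for every $\lambda$. Lemma 3(b) now shows that $h$ attains order $2k-1$ on $K$.

(c) Combine Lemma 6(b) with Theorem 2(b) for $m=2k$. ∎

Theorems 2 and 3 show that the best order of almost every measurement is either $2k-1$ or $2k$. Test (9) with $m=2k-1$ decides which. When $k\ge2$, the pairs in (10) also show that every smooth measurement and every estimator incur worst-case error at least $c\,\varepsilon^{1/(2k-1)}$ for all small $\varepsilon$.

**Corollary 1.** *Assume (A2). For every real $\nu\ge1$, the least number of smooth measurements that attains order $\nu$ is given by (1).*

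**Proof.** By Theorem 3, order $\nu$ is attainable with $q$ measurements if and only if $k\le j=\lfloor(\nu+1)/2\rfloor$. This is equivalent to $r_\lambda\le q\,\iota_\lambda(j)$ for all equilibria and eigenvalues. ∎

### 4.1 The Cost of Discrete Symmetries

Let $G\subset GL_n(\mathbb R)$ be a finite group, such as a group of permutation matrices. A vector field is *equivariant* if $f(gx)=gf(x)$ for all $g\in G$. Write $G_x$ for the stabilizer of $x$.

A $G$-invariant measurement cannot distinguish $x$ from $gx$, which is the obstruction in [12, Theorem 3]. Our results determine the loss that remains when the measurement is free to break the symmetry. We need the following genericity statement. It is of a standard type [6], and it uses the block decomposition employed in [7].

**Lemma 7.** *Let $f_0$ be smooth and equivariant, and let $\mathcal F$ be the space of equivariant polynomial vector fields of degree at most $2|G|-1$. For almost every $F\in\mathcal F$, every equilibrium $e$ of $f=f_0+F$ is nonresonant. Moreover, $\mathrm Df(e)$ is diagonalizable over $\mathbb C$, and each of its eigenspaces is an irreducible complex representation of $G_e$.*

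**Proof.** Fix a subgroup $H$. Let $\mathcal C_H$ be the space of real matrices commuting with $H$, and decompose $\mathbb C^n=\bigoplus_\chi\mathbb C^{m_\chi}\otimes U_\chi$, where the $U_\chi$ are inequivalent irreducible representations of $H$. By Schur's lemma, the complex matrices commuting with $H$ are those of the form $A=\bigoplus_\chi A_\chi\otimes I$.

List the eigenvalues of $\bigoplus_\chi A_\chi$, with multiplicity, as $\theta_1,\dots,\theta_s$. Define

$$
Q(A)=\prod_{\kappa\in\mathbb Z^s,\ 0<\sum|\kappa_i|\le2L}\ \sum_i\kappa_i\theta_i .
$$

This expression is symmetric in the $\theta_i$, so it is a polynomial in $A$. It is nonzero on $\mathcal C_H\otimes\mathbb C$, where the $\theta_i$ are arbitrary, and hence it is nonzero on $\mathcal C_H$. If $Q(A)\ne0$, the $\theta_i$ are distinct and nonresonant, $A$ is diagonalizable, and each eigenspace is a copy of some $U_\chi$.

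The set $X_H=\{x:G_x=H\}$ is open in the fixed space $\operatorname{Fix}H$. For $x\in X_H$, the map $F\mapsto(F(x),\mathrm DF(x))$ sends $\mathcal F$ onto $\operatorname{Fix}H\times\mathcal C_H$. Indeed, given $(v,B)$, prescribe the value $gv$ and the derivative $gBg^{-1}$ at each point $gx$. Interpolate these data with degree at most $2|G|-1$, and average over $G$.

Thus $(x,F)\mapsto(f(x),\mathrm Df(x))$ is a submersion on $X_H\times\mathcal F$. The preimage of $\{0\}\times\{Q=0\}$ is a finite union of submanifolds of dimension less than $\dim\mathcal F$. Its projection to $\mathcal F$ is null. Taking the union over all $H$ completes the proof. ∎

**Corollary 2.** *Let $f$ satisfy the conclusion of Lemma 7. Suppose that $\mathcal E$ is nonempty and lies in the interior of $K$. Let $\delta$ be the largest dimension of an irreducible constituent of $\mathbb C^n$ under a stabilizer $G_e$ with $e\in\mathcal E$. Then the best order attainable with $q$ smooth measurements:*

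*(a) equals $1$ if and only if $q\ge\delta$;*

*(b) equals $3$ if $\delta/2\le q<\delta$;*

*(c) is at most $2\lceil\delta/q\rceil-1$, with equality if some eigenspace of dimension $\delta$ belongs to a real eigenvalue.*

**Proof.** Lemma 7 gives (A2) and $\max r_\lambda=\delta$. The claims follow from Theorem 3, since $\iota_\lambda(1)=1$ and $\iota_\lambda(k)\ge k$, with equality for real $\lambda$. ∎

## 5. Illustrative Examples

We give four examples. The first concerns the multiplicity rule and the second concerns symmetric networks. The last two show the limits of Theorem 3. Except in Example 2, $K$ is the closed unit ball.

*Example 1.* Consider

$$
\dot x_1=x_1,\qquad \dot x_2=x_2,\qquad \dot x_3=\sqrt2\,x_3+(3-\sqrt2)(x_1^3+x_2^3),\qquad y=x_1+x_3 .
$$

The dynamics is symmetric under the exchange of $x_1$ and $x_2$. The functions $x_1,x_2,x_1^3,x_2^3$ and $x_3-x_1^3-x_2^3$ are independent Koopman eigenfunctions, with eigenvalues $1,1,3,3,\sqrt2$. The state and the output lie in their span, and all five Koopman modes are nonzero. The hypotheses of [12, Theorem 1 and Corollary 1] are thus met, and that corollary predicts unobservability. However,

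$$
y(t)=e^tx_1+e^{3t}(x_1^3+x_2^3)+e^{\sqrt2t}(x_3-x_1^3-x_2^3),
$$

where $x$ is the initial state. The quantities $x_1$, $x_2^3$ and $x_3$ are therefore Lipschitz functions of the output record. This single linear measurement attains order $3$. By Theorem 3, no smooth scalar measurement does better.

*Example 2.* Consider $P\ge3$ identical nodes, with equivariant dynamics satisfying the hypotheses of Corollary 2.

With the cyclic symmetry of a directed ring, all stabilizers are abelian and $\delta=1$. One measurement then gives Lipschitz reconstruction.

With the dihedral symmetry of an undirected ring, $\delta=2$ whenever $K$ contains a synchronized equilibrium. The best order is then $3$ with one measurement and $1$ with two.

With the symmetry of the complete graph, suppose that the only equilibrium in $K$ is synchronized. The transverse eigenvalues have multiplicity $P-1$. For scalar nodes the transverse eigenvalue is real, and the best order with one measurement is $2P-3$. For planar nodes with nonreal transverse eigenvalues, it is $2k-1$, where $k$ is the least integer with $k(k+1)\ge2(P-1)$. For $P=56$, these orders are $109$ and $19$.

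*Example 3.* The order $2k$ in Theorem 3(c) cannot in general be lowered. Take $\dot x=x$ in $\mathbb R^2$ and $q=1$, so that $k=2$. Let

$$
h=x_1+x_2^2+x_2^3-x_1^2x_2.
$$

The map $\mathcal O^3_1$ takes the value $(1,1,0)$ at both $u=(1,1)$ and $u'=(1,-1)$. At this pair, the derivative of $(u,u')\mapsto\mathcal O^3_1(u)-\mathcal O^3_1(u')$ has rows

$$
(1,0,-1,0),\qquad(0,2,0,2),\qquad(-2,2,-2,-2),
$$

which are independent. The coincidence therefore persists for every measurement whose cubic Taylor polynomial is close to $h$. By Theorem 2(a), no measurement in this open set attains an order below $4$.

*Example 4.* Nonresonance cannot be dropped from Theorem 3. For $\dot x=\mathrm ix$ on $\mathbb C^3$ and $q=1$, the formula would give order $3$.

Let $p$ be the odd part of the cubic Taylor polynomial of any smooth $h$. The function $t\mapsto p(\epsilon e^{\mathrm it}u)$ contains only the frequencies $1$ and $3$. Its four real Fourier coefficients are odd in $u$, which ranges over the unit sphere of $\mathbb R^6$. By (F1), they have a common zero $u_\epsilon$. Hence $\Delta_h(\epsilon u_\epsilon,-\epsilon u_\epsilon)=O(\epsilon^5)$, and no order below $5$ is attainable.

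## 6. Concluding Remarks

This paper has shown that repeated principal Koopman eigenvalues govern the stability of state reconstruction. When the equilibria are interior and nonresonant, the best Hölder exponent is found by counting the Koopman eigenvalues of odd degree generated by each real principal eigenvalue or conjugate pair. The Borsuk–Ulam theorem gives the obstruction, and a polynomial measurement matches it. For typical symmetric dynamics, the multiplicities in this count are the dimensions of irreducible representations of the stabilizers.

Two questions remain open here. At resonant nondegenerate equilibria we have only the bound of Theorem 1, and the worst case lies between $2\lceil n/q\rceil-1$ and $2\lceil2n/q\rceil-1$. Also, our measurements may depend on the whole state. The lower bounds apply to measurements confined to a few nodes of a network, but the best order under such a constraint remains to be determined.
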